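\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Extremal Proof of the Existence of\\ Stable Exclusive Bilateral Exchanges in Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Mani, Ozdaglar and Pentland: if the two sides of a finite bipartite network trade two divisible goods, and each actor trades with at most one neighbor, then a pair-wise stable set of exchanges exists. Utilities are assumed to be continuous and strongly monotone; convexity is not needed. We measure the incentive to deviate on each link by a Nash product, and show that an outcome minimizing the largest incentive is stable. The proof is self-contained and uses no algorithm, approximation, fixed point theorem or description of the Pareto frontier.
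\end{abstract}

\section{Introduction}

This paper gives a short proof that the network exchange game of Mani, Ozdaglar and Pentland \cite{MOP} has a pair-wise stable strategy profile. In this game each actor of a finite bipartite network proposes an exchange of divisible goods to one neighbor. A profile is pair-wise stable if nobody gains by deviating alone, and no two neighbors have a joint deviation that helps one of them without hurting the other. We assume continuous and strongly monotone utilities. The original theorem also assumes strict convexity of preferences, which we do not use.

The game is a nonlinear relative of the assignment game of Shapley and Shubik \cite{SS}, and several existence proofs are known for such markets. The proof in \cite{MOP} parametrizes the Pareto frontier of every link and then appeals to a companion paper \cite{MOP2}, which develops a nonlinear Hungarian algorithm. Quinzii \cite{Quinzii} uses Scarf's theorem on balanced games, and Gale \cite{Gale} uses a generalization of the KKM lemma. Alaei, Jain and Malekian \cite{AJM} use an inductive description of the highest and lowest equilibria.

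The simplest earlier proofs known to us go through approximation, in the manner of Crawford and Knoer \cite{CK}. The version closest to the present setting is that of Garrido-Lucero and Laraki \cite{GL}, which builds on deferred acceptance \cite{GS} and the auction of \cite{DGS}. One defines a bidding procedure with increment $\varepsilon$, proves that it terminates, proves that its output is approximately stable, and shows that an accumulation point of the outputs as $\varepsilon\to0$ is stable.

Here these four stages are replaced by one extremal choice. We take an outcome whose worst link is as close to stable as possible, with as few worst links as possible. If it were unstable, then either a small concession between two partners or a change of partners along one path or cycle would improve it. Looking only at the worst links is what makes the nonlinearity harmless. All other links have room to spare, so we never need to adjust several exchanges at coordinated rates.

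The ingredients are classical. Minimizing the largest excess, and then the number of coalitions that attain it, is the idea behind Schmeidler's nucleolus \cite{Schmeidler}, which Kalai \cite{Kalai} extended to games without side payments. Step~1 of our proof adapts the transfer argument that places the nucleolus in the kernel. Our excess is Nash's bargaining product \cite{Nash}. Step~2 is the usual switch along an alternating path or cycle, as in \cite{Kuhn,MOP2}; Klijn \cite{Klijn} similarly combines cyclic reassignments with side payments to remove envy under quasi-linear utility. Sotomayor \cite{Sot96,Sot00} gave extremal existence proofs, with a different extremal object, for the marriage model and for its hybrid with the linear assignment game. Our contribution is to combine these ideas into a direct existence proof for nonlinear utilities. We do not know of an earlier appearance of this argument.

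Sections 2 and 3 describe the model and the game. Section 4 defines pair-wise stability and reduces it to the absence of blocking exchanges. Section 5 proves the theorem.

\section{Model}

The model is that of \cite{MOP}, in slightly lighter notation.

\subsection{Network}

A \textbf{social network} is a finite bipartite graph with a set of actors $N=A\cup B$ and a set of undirected links $E$. Each link $(i,j)$ joins a \textbf{buyer} $i\in A$ to a \textbf{seller} $j\in B$ and has a capacity $W(i,j)\ge0$. The letters $k,l$ denote actors on either side. Every actor has a neighbor, as is required for her to have a strategy in the game below.

Buyer $i$ owns $a_i\ge0$ units of a good $X$, and seller $j$ owns $b_j\ge0$ units of a good $Y$. Each actor $k$ has a utility function $\pi_k:\mathbf{R}_+^2\to\mathbf{R}$ that is \textbf{continuous} and \textbf{strongly monotone}, that is, strictly increasing in each good.

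\subsection{Bilateral Exchanges}

In an \textbf{exchange} $z=(x,y)$ on the link $(i,j)$, the buyer hands over $x$ units of $X$ and the seller hands over $y$ units of $Y$. The possible exchanges form the compact set
\[
EX(i,j)=EX(j,i)=\{(x,y)\in[0,a_i]\times[0,b_j] : x+y\le W(i,j)\}.
\]
The \textbf{payoffs} from an exchange are
\[
V_i(x,y)=\pi_i(a_i-x,y)-\pi_i(a_i,0),\qquad
V_j(x,y)=\pi_j(x,b_j-y)-\pi_j(0,b_j).
\]
They are continuous and vanish at $(0,0)$. Monotonicity is used only in the following observation.

\begin{proposition}\label{prop:concede}
If $z\in EX(k,l)$ and $V_l(z)>0$, then there are exchanges $z'\in EX(k,l)$ arbitrarily close to $z$ with $V_k(z')>V_k(z)$.
\end{proposition}

\begin{proof}
Since $V_l(z)>0$, actor $l$ receives a positive amount of the good of $k$. Reduce this amount slightly. The exchange remains possible, and $k$ keeps more of her good.
\end{proof}

We call the passage from $z$ to $z'$ a \textbf{concession} by $l$.

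\section{Network Exchange Game}

A \textbf{strategy} of actor $k$ is a pair $p_k=(l,z)$, where $l$ is a neighbor of $k$ and $z\in EX(k,l)$. Under a strategy profile $p$, neighbors $k$ and $l$ carry out the exchange $z$ exactly when $p_k=(l,z)$ and $p_l=(k,z)$. Their payoffs are then $U_k(p)=V_k(z)$ and $U_l(p)=V_l(z)$. An actor who carries out no exchange has payoff $0$. The links on which exchanges are carried out form a matching, the \textbf{exchange network} of $p$.

\section{Solution Concept}

\begin{defn}
A strategy profile $p$ is \textbf{pair-wise stable} if the following hold for every actor $k$.
\begin{enumerate}
\item If $p'$ agrees with $p$ outside $\{k\}$, then $U_k(p')\le U_k(p)$.
\item If $l$ is a neighbor of $k$ and $p'$ agrees with $p$ outside $\{k,l\}$, then $U_k(p')>U_k(p)$ implies $U_l(p')<U_l(p)$.
\end{enumerate}
The exchange network and the payoff profile of such a $p$ are also called pair-wise stable.
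\end{defn}

An \textbf{outcome} is a matching in $E$ together with, on each of its links, an exchange that gives both \textbf{partners} a nonnegative payoff. We write $u\in\mathbf{R}_+^N$ for its payoff vector, with $u_k=0$ if $k$ is unmatched. The outcome is \textbf{blocked} if some link $(k,l)$, inside or outside the matching, has an exchange $z$ with $V_k(z)>u_k$ and $V_l(z)>u_l$.

\begin{Lemma}\label{lem:profile}
If some outcome is not blocked, then the game has a pair-wise stable strategy profile.
\end{Lemma}

\begin{proof}
Let each matched actor propose her exchange to her partner, and let each unmatched actor propose $(0,0)$ to any neighbor. This profile $p$ has $U(p)=u$, and the exchange proposed by any actor $l$ is worth exactly $u_l$ to her.

If $p$ is not pair-wise stable, then one or two actors can deviate so that no deviator loses and some deviator $k$ gains. Her new payoff is positive, so she carries out an exchange $z$ with some neighbor $l$, and $V_k(z)>u_k\ge0$. Also $V_l(z)\ge u_l$, because either $l$ is a deviator or $z$ is her proposal in $p$. After a small concession by $k$ both inequalities are strict, so the outcome is blocked.
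\end{proof}

\section{Existence of Pair-wise Stable Strategy Profiles}

\begin{Theorem}
Every network exchange game on a finite bipartite network, with continuous and strongly monotone utilities, has a pair-wise stable strategy profile.
\end{Theorem}

\begin{proof}
Write $t^+=\max\{t,0\}$, and define the \textbf{excess} of a link $(i,j)$ at a payoff vector $u$ by
\begin{equation}\label{eq:excess}
e_{ij}(u)=\max_{z\in EX(i,j)}\,\bigl(V_i(z)-u_i\bigr)^+\,\bigl(V_j(z)-u_j\bigr)^+ .
\end{equation}
Since $EX(i,j)$ is compact, the maximum is attained and is continuous in $u$. The excess is nonincreasing in $u_i$ and $u_j$. A positive excess strictly falls when $u_i$ or $u_j$ rises, since every positive product in \eqref{eq:excess} does. By Lemma~\ref{lem:profile}, it suffices to find an outcome in which all excesses are $0$.

There are finitely many matchings, so the payoff vectors of outcomes form a nonempty compact set. \emph{Choose an outcome whose largest excess $\gamma$ is as small as possible and, subject to this, which has as few links of excess $\gamma$ as possible.} Suppose that $\gamma>0$. Call the links of excess $\gamma$, and the actors at their ends, \textbf{critical}.

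\medskip
\noindent\emph{Step 1: if a critical actor $k$ has a non-critical partner $l$, then $u_l=0$.}

Otherwise let $l$ make a concession to $k$, so small that the payoff of $l$ stays positive and all links at $l$ keep their excess below $\gamma$. No other link has its excess raised, and the critical links at $k$ drop below $\gamma$. This contradicts the choice of the outcome.

\medskip
\noindent\emph{Step 2: some critical actors can be rematched at nobody's expense.}

Form a directed graph on the critical actors. Draw an arc from buyer to seller for each critical link, and an arc from seller to buyer for each pair of partners who are both critical. Let $C$ be a directed cycle, possibly of length two, if there is one. Otherwise let $C$ be a longest directed path.

In the second case the graph is acyclic, so no arc enters the first vertex of $C$ and no arc leaves the last. Every critical seller has an entering arc and every critical buyer has a leaving arc. Hence the path starts at a buyer and ends at a seller, and neither of these two has a critical partner.

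In both cases, therefore, the buyer-to-seller arcs of $C$ pair off all the actors on $C$. Moreover, every actor on $C$, except for the two ends of a path, has her partner on $C$. So an actor outside $C$ whose partner lies on $C$ is non-critical, and has payoff $0$ by Step~1.

Now dissolve all partnerships that meet $C$, and match the actors on $C$ along its buyer-to-seller arcs, using on each an exchange that attains the maximum in \eqref{eq:excess}. Since $\gamma>0$, every actor on $C$ strictly gains. All other payoffs are unchanged. We obtain an outcome in which no excess has risen and the critical links of $C$ have dropped below $\gamma$, again contradicting our choice. Hence $\gamma=0$.
\end{proof}

The profile given by the theorem also supplies a pair-wise stable exchange network and a pair-wise stable payoff profile.

\section{Conclusion}

In a finite bipartite network with continuous and strongly monotone utilities, any outcome that minimizes the largest excess \eqref{eq:excess} yields a pair-wise stable strategy profile. Besides compactness and continuity, the proof needs only the possibility of small concessions and, in Step~2, the two-sidedness of the network. It is purely an existence proof. The bidding procedure of \cite{GL} additionally computes approximately stable outcomes, and, with stability defined by strict blocking, it covers contract sets in which concessions are not available.

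\end{document}
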